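# A condition number theorem for interior-point methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear systems of an interior-point method can become very ill-conditioned. This paper shows that, for the suitably scaled primal-dual system, the cause lies in the problem and not in the method. Consider a linear program over any proper cone, with a constraint matrix of full row rank. At every feasible iterate near the central path, the norm of the inverse Newton matrix agrees with a condition number of the problem, up to a factor of the order of the barrier parameter. This number measures how the exact solutions react to changes of the right-hand side and the objective, at a scale set by the current duality gap. The bounds are two-sided and sharp up to absolute constants. They require neither uniqueness, nor strict complementarity, nor nondegeneracy. A local version describes all singular values. For self-dual cones and orthonormal constraints, a stopping test is derived which keeps the condition numbers below $7+5/\epsilon$. It leaves an error of at most twice the uncertainty caused by data errors of order $\epsilon$ times the barrier parameter times the norm of the iterate.

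**Key words:** Condition number, interior-point method, sensitivity, error bound, stopping test.

## 1 Introduction

Jarre [6] considers linear and semidefinite programs with orthonormal constraints, and iterates in a "$-\infty$-norm" neighborhood of width $\sigma$. He bounds the condition number of the normal equations by $n^2/(\sigma\epsilon)^2$ as long as the cosine of the angle between $x$ and $s$ is at least $\epsilon$. This bound is the same for all problems, so it does not tell which problems lead to ill-conditioned systems. Moreover, stopping in time to retain it may leave the solution far less accurate than the data would allow. The present paper addresses both points.

Let $J$ be the matrix of the primal-dual Newton system, with $\|A\|\le1$ and with scaled complementarity rows. The main result (Theorem 1) states that at a feasible iterate with duality gap $\gamma$,

$$\frac{\kappa(\gamma)}{64\,\theta}\ \le\ \mathrm{cond}(J)\ \le\ 2+35\,\theta\,\kappa(\gamma).$$

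Here $\theta=n/\sigma$ in the setting of [6]. For a general cone, $\theta$ is of the order of the barrier parameter. The number $\kappa(\gamma)$ is defined by the exact solutions of perturbed problems, without reference to a barrier or an algorithm. In particular, $\mathrm{cond}(J)$ stays bounded along the central path if, and only if, the solution is unique and satisfies a Lipschitz estimate at the given data.

Earlier results are mainly of two kinds.

* Renegar [12] bounds the condition numbers in the barrier method, and Nunez and Freund [11] bound the sensitivity of the central path, in terms of the distance to ill-posedness. Like the bound of [6], these estimates deteriorate as $\gamma\to0$ for every problem.
* The limiting behavior is understood under regularity assumptions. With strict complementarity and nondegeneracy the Jacobian at the solution is nonsingular [2, 5], and its inverse bounds the sensitivity of a semidefinite program [8]. Chan and Sun [4] show for semidefinite programs that nondegeneracy, strong regularity, and nonsingularity of a generalized Jacobian at the solution are equivalent. For nonlinear programs, the ill-conditioning is shown to be harmless in [15, 16] under strict complementarity, second-order conditions, and a constraint qualification.

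The bounds below hold in both directions, at each iterate, and without such assumptions. Their starting point is the classical fact that the Hessian of a barrier describes the level sets of a problem, see [9] and, for primal-dual level sets, [17]. That fact concerns the two diagonal blocks of the inverse Newton matrix. These blocks do not determine its norm: for a nondegenerate linear program they tend to zero, while the off-diagonal blocks tend to the inverse basis matrix.

The main bounds are proved in Section 2. Section 3 treats the remaining singular values and problems with multiple solutions. The stopping test is the subject of Section 4.

### 1.1 Notation

Norms without subscript are Euclidean norms or the induced matrix norms, and $\mathrm{cond}(M):=\|M\|\|M^{-1}\|$. For a symmetric positive definite matrix $H$ let $\|h\|_H:=(h^THh)^{1/2}$. Stacked column vectors are written as $(x,y)$, and $e$ is the vector of all ones. The orthogonal projection onto a subspace $V$ is $P_V$. Throughout, $\mathcal K\subset\mathbb R^n$ is a proper cone (closed, convex, pointed, with nonempty interior), and $\mathcal K^*$ is its dual cone.

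## 2 Conic linear programs

Let $A\in\mathbb R^{m\times n}$ have rank $m\ge1$ and be scaled such that $\|A\|\le1$. Consider the pair

$$(P)\quad \min\ c^Tx \mid Ax=b,\ x\in\mathcal K,\qquad\qquad (D)\quad \max\ b^Ty\mid A^Ty+s=c,\ s\in\mathcal K^*.$$

An *iterate* is a triple $(x,y,s)$ with $x$ and $s$ in the interiors of $\mathcal K$ and $\mathcal K^*$. It is *feasible* if it satisfies the linear equations. We write $z:=(x,y)$ and $\gamma:=x^Ts$. The search direction solves a system

$$\begin{array}{rcl}A\Delta x&=&p_1\\ A^T\Delta y+\Delta s&=&p_2\\ (I+H)^{-1}(H\Delta x+\Delta s)&=&p_3\end{array}\tag{1}$$

with a symmetric positive definite matrix $H$. The matrix of (1) is denoted by $J$. The factor $(I+H)^{-1}$ only scales the last block row. For a linear program, with $X=\mathrm{Diag}(x)$, $S=\mathrm{Diag}(s)$ and $H=X^{-1}S$, this row has the left-hand side $(X+S)^{-1}(S\Delta x+X\Delta s)$.

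### 2.1 Scalings

Only one property of $H$ is needed. For $\theta\ge1$ set $\delta:=\sqrt{\gamma/\theta}$. We call $H$ a *$\theta$-scaling* of the iterate if

$$x+h\in\mathcal K\quad\text{and}\quad s+Hh\in\mathcal K^*\qquad\text{whenever }\|h\|_H\le\delta.\tag{2}$$

The usual choices have this property.

1. *Linear programs.* Let $\mu=\gamma/n$, $x_is_i\ge\sigma\mu$ for all $i$, and $H=X^{-1}S$. Then $\|h\|_H^2\le\sigma\mu$ implies $|h_i|\le x_i$ and $|(Hh)_i|\le s_i$. Thus $\theta=n/\sigma$.

2. *Semidefinite programs of order $n$.* Let $\mu=\gamma/n$, and let all eigenvalues of $XS$ be at least $\sigma\mu$. The NT-direction [10] uses $H[\Delta X]=W^{-1}\Delta XW^{-1}$, where $WSW=X$. The matrix $V:=W^{-1/2}XW^{-1/2}=W^{1/2}SW^{1/2}$ satisfies $V\succeq\sqrt{\sigma\mu}\,I$, since $V^2$ is similar to $XS$. The Frobenius norm of $U:=W^{-1/2}\Delta XW^{-1/2}$ equals $\|\Delta X\|_H$, and both $X+\Delta X$ and $S+H[\Delta X]$ are congruent to $V+U$. Again $\theta=n/\sigma$.

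3. *General cones.* Let $F$ be a logarithmically homogeneous self-concordant barrier for $\mathcal K$ with parameter $\nu$. Let $\mu=\gamma/\nu$ and $H=\mu F''(x)$, and assume $\|s/\mu+F'(x)\|_{F''(x)^{-1}}\le\beta<1$. By [9, Chapter 2], the unit $F''(x)$-ball about $x$ lies in $\mathcal K$, and the unit $F''(x)^{-1}$-ball about $-F'(x)$ lies in $\mathcal K^*$. The triangle inequality gives $\theta=\nu/(1-\beta)^2$.

From now on, every iterate comes with a $\theta$-scaling $H$. Eliminating $\Delta s$ from (1) leads to the nonsingular Newton matrix

$$N:=\begin{pmatrix}H&-A^T\\A&0\end{pmatrix},\qquad G:=N^{-1}.$$

The singular values of $G$ are denoted by $g_1\ge\dots\ge g_{n+m}$. The symmetric part of $N$ consists of the block $H$ alone. Hence

$$\|h\|_H^2=v^TGv\qquad\text{if } (h,\eta)=Gv\ \text{ or }\ (h,\eta)=G^Tv,\tag{3}$$

and by the Cauchy–Schwarz inequality,

$$|v^TG(w,0)|\le\sqrt{v^TGv}\ \|w\|_{H^{-1}}\qquad\text{for all } v,w.\tag{4}$$

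**Lemma 1:** For $k\le n+m$, the $k$-th largest singular value of $J^{-1}$ lies between $g_k$ and $1+\sqrt6\,g_k$. Moreover,

$$\|G\|\le\mathrm{cond}(J)\le2+5\|G\|.$$

The lower bounds remain true for any other nonsingular scaling of the last block row of (1).

**Proof:** Substitution shows that the solution of (1) is given by

$$(h,\Delta y)=G(p_3-p_2,\ p_1-Ap_3),\qquad\Delta x=p_3+h,\qquad\Delta s=p_3-Hh=p_2-A^T\Delta y.\tag{5}$$

Taking $p_3=0$ shows that $G$ is a submatrix of $J^{-1}$, up to the order and signs of its columns, however the last block row is scaled. The maps $p\mapsto(p_3-p_2,p_1-Ap_3)$, $(h,\Delta y)\mapsto(h,\Delta y,-A^T\Delta y)$, and $p\mapsto(p_3,0,p_2)$ have norms at most $\sqrt3$, $\sqrt2$, and $1$. This proves the first claim. The last block row of $J$ has norm at most 1, so that $\|J\|\le\sqrt3$. The second block row gives $\|J\|\ge1$. □

### 2.2 The condition number of the problem

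For $r=(r_c,r_b)\in\mathbb R^{n+m}$ consider the problem with data $c-r_c$ and $b+r_b$. A point $z=(x,y)$ is *feasible for $r$* if

$$Ax=b+r_b,\qquad x\in\mathcal K,\qquad s:=c-r_c-A^Ty\in\mathcal K^*.$$

Its *gap* is $x^Ts$. Let $Z(r)$ be the set of such points with gap zero, i.e. the set of primal-dual solutions. If $z$ is feasible for $r$ and $z'$ is feasible for $r'$, then

$$(r'-r)^T(z'-z)=-(x'-x)^T(s'-s)=x'^Ts+x^Ts'-x^Ts-x'^Ts'\ \ge\ -x^Ts-x'^Ts'.\tag{6}$$

Let $B=-B\subset\mathbb R^{n+m}$ be a nonempty compact convex set. It describes the perturbations of interest, for example normwise or componentwise ones, or perturbations of $b$ alone. Set

$$|z|_B:=\max_{v\in B}v^Tz,\qquad\|G\|_B:=\max_{v,v'\in B}v^TGv'.$$

The uncertainty of the solution under perturbations of size $\rho$ is

$$\omega_B(\rho):=\sup\{\,|z'-z''|_B\ \mid\ z'\in Z(r'),\ z''\in Z(r''),\ r',r''\in\rho B\,\}.$$

We set $\omega_B(\rho):=\infty$ if $Z(r)$ is empty for some $r\in\rho B$. The function $\omega_B$ is nondecreasing. The *condition number of the problem at accuracy $\gamma$* is

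$$\kappa_B(\gamma):=\frac{\gamma}{\bar\rho_B(\gamma)^2},\qquad\text{where}\quad\bar\rho_B(\gamma):=\sup\{\rho>0\mid\rho\,\omega_B(\rho)\le\gamma\}$$

and $\sup\emptyset:=0$. The subscript is omitted when $B$ is the Euclidean unit ball.

If $\omega$ is finite and continuous at $\bar\rho=\bar\rho(\gamma)>0$, then $\kappa(\gamma)=\omega(\bar\rho)/\bar\rho$. This is the change of the solution divided by the change of the data, as in the classical definition, but for a perturbation of finite size.

To motivate this size, let $z$ be feasible for $r^0$ with gap $\gamma$, and let $z^*\in Z(0)$. For a unit vector $v$ and $z'\in Z(r^0+\rho v)$, relation (6) gives $v^T(z-z^*)\le v^T(z'-z^*)+\gamma/\rho$. Hence

$$\|z-z^*\|\le\omega(\rho+\|r^0\|)+\gamma/\rho\qquad\text{for all }\rho>0.\tag{7}$$

For $r^0=0$, the two terms on the right cross at $\rho=\bar\rho(\gamma)$.

### 2.3 Two-sided bounds

The next lemma connects the linear map $G$ with the set-valued map $Z$ in both directions. Part (a) uses the idea of absorbing a change of the data by one Newton step, as in [18]. Part (b) shows that every exact solution of a perturbed problem is controlled by this step.

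**Lemma 2:** Let $(x,y,s)$ be a feasible iterate.

(a) If $r^TGr\le\delta^2$, then the points $z^\pm:=z\pm Gr$ are feasible for $\pm r$, and their gaps add up to at most $2\gamma$. If $r^TGr<\delta^2$, then $Z(r)\neq\emptyset$.

(b) For all $r$, all $z'\in Z(r)$, and all $v$,

$$v^T(z'-z)\ \le\ v^TGr+\frac{\sqrt{v^TGv}}{\delta}\,\bigl(3\gamma+r^T(z'-z)\bigr),\tag{8}$$

and the last factor is positive.

**Proof:** (a) Let $Gr=(h,\eta)$. Then $A(x\pm h)=b\pm r_b$, and the dual slacks of $z^\pm$ are $s\mp Hh$. By (3), $\|h\|_H\le\delta$, so feasibility follows from (2). The gaps add up to $2\gamma-2\|h\|_H^2$. If $\|h\|_H<\delta$, then $x+h$ and $s-Hh$ are interior points of the cones. Both perturbed programs are then strictly feasible, and $Z(r)\ne\emptyset$ by conic duality.

(b) For any $x'\in\mathcal K$ and $s'\in\mathcal K^*$, property (2) implies $x'^T(s+Hh)\ge0$ and $s'^T(x+h)\ge0$ whenever $\|h\|_H\le\delta$. Minimizing over $h$ yields

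$$\delta\|x'\|_H\le x'^Ts\qquad\text{and}\qquad\delta\|s'\|_{H^{-1}}\le x^Ts'.\tag{9}$$

Now let $z'\in Z(r)$ have the slack $s'$, and put $w:=H(x'-x)+(s'-s)$. Then $N(z'-z)=r+(w,0)$. Applying (9) to $x',s'$ and to $x,s$, and then using (6), we obtain

$$\delta\|w\|_{H^{-1}}\le x'^Ts+x^Ts'+2\gamma=3\gamma+r^T(z'-z).$$

The claim follows from $z'-z=Gr+G(w,0)$ and (4). □

**Theorem 1:** Let $(x,y,s)$ be a feasible iterate with gap $\gamma$ and a $\theta$-scaling $H$. Then, for every $B$ as above,

$$\frac{\kappa_B(\gamma)}{64\,\theta}\ \le\ \|G\|_B\ \le\ 7\,\theta\,\kappa_B(\gamma).\tag{10}$$

In particular,

$$\frac{\kappa(\gamma)}{64\,\theta}\ \le\ \mathrm{cond}(J)\ \le\ 2+35\,\theta\,\kappa(\gamma).\tag{11}$$

Neither inequality in (10) can be improved by more than an absolute constant factor, even for the Euclidean ball and for points on the central path of a linear program with orthonormal rows.

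**Proof:** *Lower bound.* Let $g>0$ satisfy $g\ge\|G\|_B$, and put $\rho:=\delta/(8\sqrt g)$. For $r\in\rho B$ we have $r^TGr\le\delta^2/64$, so $Z(r)\ne\emptyset$ by Lemma 2(a). Let $z'\in Z(r)$ and $\ell:=|z'-z|_B$. Then $r^T(z'-z)\le\rho\ell$. Maximizing (8) over $v\in B$ and multiplying by $\rho$ gives

$$\rho\ell\le\frac{\delta^2}{64}+\frac{3\gamma+\rho\ell}{8}.$$

Since $\delta^2\le\gamma$, it follows that $\rho\ell\le\frac{25}{56}\gamma<\frac\gamma2$. Hence $\rho\,\omega_B(\rho)\le\gamma$, and therefore $\kappa_B(\gamma)\le\gamma/\rho^2=64\,\theta g$.

*Upper bound.* We may assume $g:=\|G\|_B>0$. Choose $v,v'\in B$ with $v^TGv'=g$. Let $0<\rho<\bar\rho_B(\gamma)$, so that $\omega_B(\rho)\le\gamma/\rho$. Put

$$t:=\min\{\rho/2,\ \delta/\sqrt g\},\qquad r:=tv'.$$

Then $r^TGr\le\delta^2$, and Lemma 2(a) provides the points $z^\pm$. The vectors $\pm(r+\frac\rho2v)$ lie in $\rho B$, so there exist $z'\in Z(r+\frac\rho2v)$ and $z''\in Z(-r-\frac\rho2v)$. Apply (6) to the pair $z^+,z'$ and to the pair $z^-,z''$. Adding the two inequalities gives

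$$\frac\rho2\,v^T(z'-z^+)-\frac\rho2\,v^T(z''-z^-)\ge-2\gamma.$$

Consequently,

$$2tg=v^T(z^+-z^-)\le v^T(z'-z'')+\frac{4\gamma}\rho\le\frac{5\gamma}\rho.$$

For $t=\rho/2$ this reads $g\le5\gamma/\rho^2$. For $t=\delta/\sqrt g$ it reads $g\le\frac{25}4\theta\gamma/\rho^2$. Letting $\rho$ increase to $\bar\rho_B(\gamma)$ proves (10), and (11) follows with Lemma 1.

*Sharpness.* Let $D$ be the diameter of $Z(0)$. By the first part, $\omega(\rho)$ is finite for some $\rho>0$. Since the graph of $Z$ is closed, $\omega(\rho)$ decreases to $D$ as $\rho\to0$. Thus $\gamma/\bar\rho(\gamma)\ge D$, and for each $t>D$ we have $\gamma/\bar\rho(\gamma)\le t$ when $\gamma$ is small. This shows

$$\gamma\,\kappa(\gamma)\to D^2\qquad\text{as }\gamma\to0.\tag{12}$$

Now let $\mathcal K=\mathbb R^n_+$ with $n\geq 2$, and let $q$ be a unit vector with $e^Tq=0$. Let the rows of $A$ be an orthonormal basis of $q^\perp$, and put $b=Ae$, $c=0$. The central path is $x=e$, $s=\mu e$, with $H=\mu I$, $\gamma=n\mu$, and $\theta=n$. Here

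$$Gr=\bigl(A^Tr_b+\mu^{-1}qq^Tr_c,\ \ \mu r_b-Ar_c\bigr),$$

so $\mu\|G\|\to1$ as $\mu\to0$. By (12), $\|G\|/\kappa(\gamma)\to n/D^2$. The set $Z(0)$ is the segment $\{(e+tq,0)\mid e+tq\ge0\}$.

For $q$ parallel to $(1,-1,0,\dots,0)$ we have $D^2=8$, and the limit is $\theta/8$. For $q$ parallel to $(n-1,-1,\dots,-1)$ we have $D>n$, and the limit is less than $1/\theta$. □

Since $\kappa(\gamma)$ depends only on the problem and on $\gamma$, passing to another barrier or scaling with parameter $\theta'$ changes $\|G\|$ at a given gap by a factor of at most $448\,\theta\theta'$.

An infeasible iterate is feasible for its residual

$$r^0:=(c-A^Ty-s,\ Ax-b),$$

so Theorem 1 always applies to the problem shifted by $r^0$. Mark the quantities of that problem by a superscript 0. Then $\omega^0(\rho)\le\omega(\rho+\|r^0\|)$, and the same holds with the two problems exchanged. Hence $|\bar\rho^{\,0}(\gamma)-\bar\rho(\gamma)|\le\|r^0\|$. If $\|r^0\|\le\bar\rho(\gamma)/2$, then (11) holds for the original problem with the constants 64 and 35 multiplied by 4.

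A *path* will mean a family of feasible iterates with a common $\theta$, containing one iterate for each sufficiently small $\gamma>0$. The central path of any barrier as in Section 2.1 is an example. A path stays bounded as $\gamma\to0$. This follows from (6), applied with one fixed strictly feasible point, and from the rank of $A$.

**Corollary 1:** (a) Let $\alpha\in[0,1]$. Along any path,

$$\mathrm{cond}(J)=O\bigl(\gamma^{-\frac{1-\alpha}{1+\alpha}}\bigr)\ \text{ as }\gamma\to0\qquad\text{if, and only if,}\qquad\omega(\rho)=O(\rho^\alpha)\ \text{ as }\rho\to0.$$

In particular, $\mathrm{cond}(J)$ is bounded if, and only if, $Z(0)$ is a single point $z^*$ and $\|z'-z^*\|=O(\|r\|)$ for $z'\in Z(r)$ as $r\to0$.

(b) Fix $\mathcal K$ and $A$. For almost all $(b,c)$ for which $(P)$ and $(D)$ are strictly feasible, $\mathrm{cond}(J)$ is bounded along every path as $\gamma\to0$.

**Proof:** (a) By (11), the first statement is equivalent to the existence of $C>0$ with $\bar\rho(\gamma)\ge C\gamma^{1/(1+\alpha)}$ for all small $\gamma$. By the definition of $\bar\rho$, this is equivalent to $\rho\,\omega(\rho)=O(\rho^{1+\alpha})$.

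(b) The inverse of $Z$ is the sum of the monotone affine map $z\mapsto(c-A^Ty,Ax-b)$ and the normal cone of $\mathcal K\times\mathbb R^m$. Hence $Z$ is maximal monotone [14, Chapter 12]. By Mignot's theorem [7], a maximal monotone map in finite dimension is single-valued and differentiable at almost every interior point of its domain. The first-order expansion there holds for all values at neighboring points. The strictly feasible data form an open subset of the domain. Thus $\omega(\rho)=O(\rho)$ for almost all of them, and (a) applies. □

For semidefinite programs, generic nonsingularity of the Jacobian is known from [1, 2]. Part (b) needs no structure of the cone.

### 2.4 Bounds for the normal equations

If $\mathcal K=\mathcal K^*$, then $x\pm h\in\mathcal K$ implies $(x+h)^T(x-h)\ge0$, i.e. $\|h\|\le\|x\|$. The same argument applies to $s$. So (2) gives

$$\|H^{-1}\|\le\|x\|^2/\delta^2\qquad\text{and}\qquad\|H\|\le\|s\|^2/\delta^2.\tag{13}$$

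For linear programs these are the estimates on which [6] is based. Together with Theorem 1 they determine the condition number of the matrix studied there.

**Corollary 2:** Let $\mathcal K=\mathcal K^*$ and $B:=\{(0,r_b)\mid\|r_b\|\le1\}$, so that $\omega_B$ measures the dependence of $y$ on $b$. At every feasible iterate,

$$\frac{\|b\|^2}{64\,\theta^2\,\bar\rho_B(\gamma)^2}\ \le\ \mathrm{cond}(AH^{-1}A^T)\ \le\ \frac{7\,\theta^2\,\|x\|^2}{\bar\rho_B(\gamma)^2}.$$

For $b\neq0$, this condition number is bounded along a path if, and only if, the dual solution is unique and does not change under small perturbations of $b$.

**Proof:** Let $M:=AH^{-1}A^T$. The lower right block of $G$ is $M^{-1}$, so $\|M^{-1}\|=\|G\|_B$. By (9),

$$\|b\|^2=\|Ax\|^2\le\|M\|\,\|x\|_H^2\le\theta\gamma\|M\|,$$

and (13) gives $\|M\|\le\theta\|x\|^2/\gamma$. The bounds now follow from (10). Finally, $\bar\rho_B(\gamma)$ stays away from zero as $\gamma\to0$ exactly when $\omega_B(\rho)=0$ for some $\rho>0$. □

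Thus, unlike (1), the normal equations become ill-conditioned on every well-conditioned problem with $b\ne0$ whose dual solution moves with $b$.

## 3 The remaining singular values

If the solution is not unique, then $\|G\|$ grows like $1/\gamma$ by (10) and (12). It is then of interest how many singular values are large. To answer this, approximate solutions must be replaced by nearby exact ones. The next lemma is the Brøndsted–Rockafellar property of monotone operators, see [3], in the present setting.

**Lemma 3:** Let $\tilde z$ be feasible for $\tilde r$ with gap at most $\tilde\gamma$, where $\tilde\gamma>0$, and let $t>0$. Then there exist $r'$ and $z'\in Z(r')$ with $\|r'-\tilde r\|\le t$ and $\|z'-\tilde z\|\le\tilde\gamma/t$.

**Proof:** Let $\lambda:=\tilde\gamma/t^2$. Since $Z$ is maximal monotone, $Z+\lambda I$ is surjective by Minty's theorem [14, Chapter 12]. So there are $r'$ and $z'\in Z(r')$ with $z'-\tilde z=-\lambda(r'-\tilde r)$. By (6), $\lambda\|r'-\tilde r\|^2\le\tilde\gamma$. □

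### 3.1 Bounds for each singular value

Given a feasible iterate and $0\le k<n+m$, call $\rho>0$ *$k$-admissible* if there is a subspace $V$ of dimension $k$ such that

$$z'\in Z(r),\quad\|r\|\le\rho,\quad\|z'-z\|\le6\gamma/\rho\qquad\Longrightarrow\qquad\mathrm{dist}(z'-z,V)\le\gamma/\rho.$$

Let $\kappa_k$ be the infimum of $\gamma/\rho^2$ over all $k$-admissible $\rho$. This is a condition number of the problem near $z$ in which the $k$ worst directions are disregarded. Unlike $\kappa(\gamma)$, it depends on the location $z$. It does not depend on $H$.

**Theorem 2:** At every feasible iterate and for $0\le k<n+m$,

$$\frac{\kappa_k}{100\,\theta}\ \le\ g_{k+1}\ \le\ 16\,\theta\,\kappa_k.$$

**Proof:** Let $U_j$ be the span of the first $j$ left singular vectors of $G$, and put $g:=g_{k+1}$. For unit vectors $v$ and $q$,

$$\|G^Tv\|\le g\quad\text{if }v\perp U_k,\qquad\qquad\|Nq\|\le1/g\quad\text{if }q\in U_{k+1}.\tag{14}$$

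First let $\rho:=\delta/(10\sqrt g)$, and let $z'\in Z(r)$ with $\|r\|\le\rho$ and $\|z'-z\|\le6\gamma/\rho$. For every unit vector $v\perp U_k$, relations (8) and (14) give

$$\rho\,v^T(z'-z)\le\frac{\delta^2}{100}+\frac{3\gamma+6\gamma}{10}\le\gamma.$$

So $\rho$ is $k$-admissible with $V=U_k$, and $\kappa_k\le100\,\theta g$.

Conversely, let $\rho$ be $k$-admissible with a subspace $V$, and suppose $g\ge16\,\theta\gamma/\rho^2$. There is a unit vector $q\in U_{k+1}$ orthogonal to $V$. Put $r:=(4\gamma/\rho)Nq$. By (14), $\|r\|\le\rho/2$ and $r^TGr\le\delta^2$. By Lemma 2(a), after replacing $q$ with $-q$ if necessary, the point $z^+=z+(4\gamma/\rho)q$ is feasible for $r$ with gap at most $\gamma$.

Lemma 3 with $t=\rho/2$ yields $z'\in Z(r')$ with $\|r'\|\le\rho$ and $\|z'-z^+\|\le2\gamma/\rho$. Then $\|z'-z\|\le6\gamma/\rho$ and $\mathrm{dist}(z'-z,V)\ge2\gamma/\rho$, a contradiction. □

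### 3.2 Problems with multiple solutions

We say that an *error bound* holds at $\bar z\in Z(0)$ if there are $L,\zeta>0$ such that

$$\mathrm{dist}(z',Z(0))\le L\|r\|\qquad\text{whenever }z'\in Z(r),\ \ \|r\|\le\zeta,\ \ \|z'-\bar z\|\le\zeta.$$

**Theorem 3:** Consider a path, and let $d$ be the dimension of the convex set $Z(0)$. As $\gamma\to0$, the singular values $g_1,\dots,g_d$ are of exact order $1/\gamma$. Moreover, the following are equivalent:

(i) $g_{d+1}$ is bounded as $\gamma\to0$.

(ii) An error bound holds at some point of the relative interior of $Z(0)$.

(iii) An error bound holds at every point of the relative interior of $Z(0)$.

**Proof:** Let $V$ be the subspace parallel to the compact set $Z(0)$, and let $\bar z$ be a relative interior point. Choose $a>0$ such that $\bar z+v\in Z(0)$ for all $v\in V$ with $\|v\|\le2a$. For $r=0$, inequality (8) gives

$$|v^T(z^*-z)|\le3\sqrt{\theta\gamma\,v^TGv}\qquad\text{for all }z^*\in Z(0)\text{ and all }v.\tag{15}$$

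If $d\ge1$, take a unit vector $v\in V$ orthogonal to $U_{d-1}$, and $z^*=\bar z\pm2av$. Then (14) and (15) give $4a\le6\sqrt{\theta\gamma g_d}$. On the other hand, $g_1=O(1/\gamma)$ by (10) and (12). This proves the first claim.

*(ii) implies (i).* Let the error bound hold at $\bar z$. Fix $\tau\in(0,1]$ such that $\tau\|z-\bar z\|\le\zeta/2$ for all small $\gamma$, and fix $\Lambda>4\theta(1+L)^2/\tau^2$. Suppose that $g_{d+1}\ge\Lambda$ for arbitrarily small $\gamma$.

For such $\gamma$ choose a unit vector $q\in U_{d+1}$ orthogonal to $V$, and put $r:=\delta\sqrt\Lambda\,Nq$. By (14), $\|r\|\le\sqrt\gamma$ and $r^TGr\le\delta^2$. With $z^\pm$ from Lemma 2(a), the points

$$\tilde z^\pm:=(1-\tau)\bar z+\tau z^\pm$$

are feasible for $\pm\tau r$. By (6), $\bar x^Ts+x^T\bar s=\gamma$. Hence their gaps add up to at most $2\tau(1-\tau)\gamma+2\tau^2\gamma\le2\gamma$.

By Lemma 3 with $t=\sqrt\gamma$, each of the points $\tilde z^\pm$ is within $2\sqrt\gamma$ of an exact solution for a perturbation of norm at most $2\sqrt\gamma$. For small $\gamma$ the error bound applies to these solutions. So $\mathrm{dist}(\tilde z^\pm,Z(0))\le2(1+L)\sqrt\gamma$. Since $q\perp V$,

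$$2\tau\delta\sqrt\Lambda=q^T(\tilde z^+-\tilde z^-)\le4(1+L)\sqrt\gamma,$$

which contradicts the choice of $\Lambda$.

*(i) implies (iii).* Let $\bar z$ be any relative interior point, and write $U:=U_d$. The constants below are independent of $\gamma$, $r$, and $z'$. By (14) and (15), $\|(I-P_U)(z^*-z)\|=O(\sqrt\gamma)$ uniformly for $z^*\in Z(0)$. Taking differences gives $\|(I-P_U)P_V\|=O(\sqrt\gamma)$. For subspaces of equal dimension this norm equals $\|P_U-P_V\|$. As $z^*-z$ is bounded, we obtain

$$\|P_U-P_V\|=O(\sqrt\gamma),\qquad\|(I-P_V)(z^*-z)\|=O(\sqrt\gamma)\quad\text{for }z^*\in Z(0).\tag{16}$$

Let $r\ne0$ and $z'\in Z(r)$ with $\|z'-\bar z\|\le a$. Put $z^*:=\bar z+P_V(z'-\bar z)$ and $\ell:=\|z'-z^*\|$. For $v\in V$ with $\|v\|\le a$ we have $z^*+v\in Z(0)$, so $r^T(z'-z^*-v)\ge0$ by (6). Hence $a\|P_Vr\|\le\|r\|\ell$. Together with (16) this gives

$$r^T(z'-z)=r^T(z'-z^*)+(P_Vr)^T(z^*-z)+r^T(I-P_V)(z^*-z)=O\bigl(\|r\|(\ell+\sqrt\gamma)\bigr).$$

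Also by (16),

$$\ell=\|(I-P_V)(z'-z^*)\|\le\|(I-P_U)(z'-z)\|+O(\sqrt\gamma).$$

Applying (8) to unit vectors $v\perp U$, we find a constant $C>0$ with

$$\ell\le C\bigl(\sqrt\gamma+\|r\|+\|r\|\,\ell/\sqrt\gamma\bigr)\qquad\text{for all small }\gamma.$$

For small $\|r\|$ we may choose $\sqrt\gamma=2C\|r\|$. Then $\ell\le2C(2C+1)\|r\|$, which is the error bound.

Clearly (iii) implies (ii). □

By Lemma 1, an error bound in the relative interior is thus equivalent to a splitting of the singular values of $J$: exactly $d$ of them are of order $\gamma$, and all others stay away from zero. For linear programs the error bound always holds [13].

## 4 A stopping test

In this section let $\mathcal K=\mathcal K^*$, as for linear, second-order cone, and semidefinite programs. Let $A$ have orthonormal rows, as after the preprocessing of [6]. The iterate may be infeasible, with residual $r^0$. Put $R:=\|(x,s)\|$, and let $\epsilon\in(0,1]$.

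**Sensitivity stopping test:**

1. Require $\|r^0\|\le\epsilon R$.
2. Require $\gamma\le\theta\,\epsilon^2R^2\,\|G\|$.

Since $\|A\|\le1$ implies $\|G\|\ge1$, the second condition holds at the latest when $\gamma\le\theta\epsilon^2R^2$. As in [6], the a priori bound concerns iterates at which the second condition is not yet strictly satisfied.

The accuracy of a step $\Delta=(\Delta x,\Delta y,\Delta s)$ is measured in the norm relevant for convergence,

$$\|\Delta\|_{loc}^2:=\|\Delta x\|_H^2+\|\Delta s\|_{H^{-1}}^2.$$

**Theorem 4:** Assume $\mathcal K=\mathcal K^*$ and $AA^T=I$.

(a) If $\gamma\ge\theta\epsilon^2R^2\|G\|$, then $\mathrm{cond}(J)\le7+5/\epsilon$.

(b) Under the assumption of (a), let $\Delta$ solve (1) with $p_1=0$ and $p_2=0$. If $\hat\Delta$ satisfies $\|J\hat\Delta-p\|\le u\|\hat\Delta\|$ with $0\le u\le\epsilon/12$, then

$$\|\hat\Delta-\Delta\|_{loc}\le17\,\frac u\epsilon\,\|\Delta\|_{loc}.$$

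(c) If the stopping test is satisfied, then $\|z-z^*\|\le2\,\omega(4\theta\epsilon R)$ for every $z^*\in Z(0)$.

**Proof:** Let $g:=\|G\|$. The assumption of (a) reads $R\sqrt g/\delta\le1/\epsilon$.

(a) Choose a unit vector $r$ such that $(h,\eta):=Gr$ has norm $g$. By (3), $\|h\|_H^2\le g$, so (13) gives $\|(h,Hh)\|\le R\sqrt g/\delta$. Since $\|\eta\|=\|A^T\eta\|=\|Hh-r_c\|$, it follows that

$$g\le R\sqrt g/\delta+1\le1/\epsilon+1.$$

The claim follows from Lemma 1.

(b) Let $w:=H\Delta x+\Delta s$. Then $(\Delta x,\Delta y)=G(w,0)$, and $\|w\|_{H^{-1}}=\|\Delta\|_{loc}$ because $\Delta x^T\Delta s=0$. By (4) and $\|\Delta s\|=\|\Delta y\|$,

$$\|\Delta\|\le\sqrt{2g}\,\|\Delta\|_{loc}.$$

By the proof of (a), $g\le2/\epsilon$, so $\|J^{-1}\|\le6/\epsilon$ by Lemma 1. For $f:=J\hat\Delta-p$ this gives $\|f\|\le u\|\Delta\|+\frac12\|f\|$, hence $\|f\|\le2u\|\Delta\|$.

By (5), the $x$- and $s$-components of $\hat\Delta-\Delta=J^{-1}f$ are $f_3+h$ and $f_3-Hh$, where $\|h\|_H^2\le3g\|f\|^2$ by (3). With (13),

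$$\|\hat\Delta-\Delta\|_{loc}\le\Bigl(\frac R\delta+\sqrt{6g}\Bigr)\|f\|\le2\sqrt2\,u\Bigl(\frac{R\sqrt g}\delta+\sqrt6\,g\Bigr)\|\Delta\|_{loc}\le17\,\frac u\epsilon\,\|\Delta\|_{loc}.$$

(c) Theorem 1 for the problem shifted by $r^0$, together with the second condition of the test, gives

$$\bar\rho^{\,0}(\gamma)^2\le7\theta\gamma/g\le7\theta^2\epsilon^2R^2.$$

So $\rho:=3\theta\epsilon R$ exceeds $\bar\rho^{\,0}(\gamma)$. By the first condition, $\rho+\|r^0\|\le4\theta\epsilon R$. Therefore $\gamma/\rho<\omega^0(\rho)\le\omega(4\theta\epsilon R)$, and the claim follows from (7). □

The bound in (a) depends on neither the problem, nor the dimension, nor the width of the neighborhood. By (b), up to the stopping point a backward stable solver for (1) with errors well below $\epsilon$ returns feasible steps that are accurate in the local norm. This is a statement about the linear systems. Rounding errors in forming $H$ and in storing the iterates are not analyzed here.

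If $b$ and $c$ are known only up to an error $\rho$, no method can guarantee an error below $\omega(\rho)/2$. Thus (c) is best possible for each individual problem, apart from constant factors and the factor $\theta$ in the argument.

The geometric test of [6] does not have property (c). Let $\epsilon\le1/4$, and consider the linear program with

$$A=\frac1{\sqrt2}\begin{pmatrix}1&1&0\end{pmatrix},\qquad b=1,\qquad c=\bigl(\sqrt\epsilon,\,-\sqrt\epsilon,\,\sqrt{1-2\epsilon}\bigr).$$

These data are normalized as in [6]. The solution is $x^*=(0,\sqrt2,0)$. Its basis remains optimal and nondegenerate for $\|r\|\le\sqrt\epsilon$, so $\omega(\rho)\le2\sqrt2\,\rho$ for $\rho\le\sqrt\epsilon$.

On the central path, $\|x\|\ge1$, $\|s\|\ge1$, and $s_1\le2\sqrt\epsilon+\sqrt2\,\mu$. A central point with $x^Ts\ge\epsilon\|x\|\|s\|$ therefore has $\mu\ge\epsilon/3$, and its error is at least

$$x_1=\mu/s_1\ge\sqrt\epsilon/7.$$

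By contrast, Theorem 4(c) shows that any central point with $\mu\le1$ which satisfies the sensitivity test has an error $O(\epsilon)$ as $\epsilon\to0$.

## References

[1] F. Alizadeh, J.-P.A. Haeberly and M.L. Overton, Complementarity and nondegeneracy in semidefinite programming, *Mathematical Programming* 77 (1997) pp. 111–128.

[2] F. Alizadeh, J.-P.A. Haeberly and M.L. Overton, Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results, *SIAM Journal on Optimization* 8 (1998) pp. 746–768.

[3] R.S. Burachik and B.F. Svaiter, ε-enlargements of maximal monotone operators in Banach spaces, *Set-Valued Analysis* 7 (1999) pp. 117–132.

[4] Z.X. Chan and D. Sun, Constraint nondegeneracy, strong regularity, and nonsingularity in semidefinite programming, *SIAM Journal on Optimization* 19 (2008) pp. 370–396.

[5] M. Gonzalez-Lima, H. Wei and H. Wolkowicz, A stable primal-dual approach for linear programming under nondegeneracy assumptions, *Computational Optimization and Applications* 44 (2009) pp. 213–247.

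[6] F. Jarre, A priori bounds on the condition numbers in interior-point methods, Preprint, Heinrich-Heine Universität Düsseldorf (2015).

[7] F. Mignot, Contrôle dans les inéquations variationelles elliptiques, *Journal of Functional Analysis* 22 (1976) pp. 130–185.

[8] M.V. Nayakkankuppam and M.L. Overton, Conditioning of semidefinite programs, *Mathematical Programming* 85 (1999) pp. 525–540.

[9] Y.E. Nesterov and A.S. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia (1994).

[10] Y.E. Nesterov and M.J. Todd, Primal-dual interior-point methods for self-scaled cones, *SIAM Journal on Optimization* 8 (1998) pp. 324–364.

[11] M.A. Nunez and R.M. Freund, Condition measures and properties of the central trajectory of a linear program, *Mathematical Programming* 83 (1998) pp. 1–28.

[12] J. Renegar, Condition numbers, the barrier method, and the conjugate-gradient method, *SIAM Journal on Optimization* 6 (1996) pp. 879–912.

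[13] S.M. Robinson, Some continuity properties of polyhedral multifunctions, *Mathematical Programming Study* 14 (1981) pp. 206–214.

[14] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis*, Springer, Berlin (1998).

[15] M.H. Wright, Ill-conditioning and computational error in interior methods for nonlinear programming, *SIAM Journal on Optimization* 9 (1998) pp. 84–111.

[16] S.J. Wright, Effects of finite-precision arithmetic on interior-point methods for nonlinear programming, *SIAM Journal on Optimization* 12 (2001) pp. 36–78.

[17] Z. Xiong and R.M. Freund, The role of level-set geometry on the performance of PDHG for conic linear optimization, arXiv:2406.01942 (2024).

[18] E.A. Yıldırım and M.J. Todd, Sensitivity analysis in linear programming and semidefinite programming using interior-point methods, *Mathematical Programming* 90 (2001) pp. 229–261.
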